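# A Cube Root Law for Scenario Decomposition in Stochastic Programs with Excess Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the branch-and-bound tree of scenario decomposition grows with the number $J$ of sampled scenarios in mean-risk models with mixed-integer recourse and excess probabilities. The first stage is continuous and of fixed dimension $m$. We assume a bounded density with bounded support, a unique nondegenerate interior minimizer, a nonexceptional threshold, and scenario costs that jump in $m$ independent directions. For tolerances between $J^{-1}$ and $J^{-2/3}$, and down to tolerance zero for the pure excess probability, the smallest tree has order $J^{m/3}$ in probability. Bisection without multipliers attains this order, and optimal multipliers with arbitrary convex branching do not improve it. Merging the scenarios in advance into $G$ equal groups gives the order $\min\{G,J^{1/3}\}^m$, up to logarithmic factors. Groups formed from the sample at each node overcome this bound. For the pure excess probability, a Lipschitz density, and fixed model data, they yield an exact solution in $J(\log J)^{O(1)}$ arithmetic operations.

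**Key Words.** Stochastic programming, excess probabilities, scenario decomposition, branch-and-bound, cube root asymptotics.

**AMS subject classifications.** 90C15, 90C11, 90C26.

## 1 Introduction

Schultz and Tiedemann [13] measure the risk of a first-stage decision by the probability that total costs exceed a threshold. They solve the resulting model by the method of Carøe and Schultz [3], which relaxes nonanticipativity and closes the duality gap by branching on the first stage. For continuous first-stage variables they note that branching has to be cut off by a stopping rule. We ask how much branching is needed, as a function of the number of scenarios.

Suppose that $J$ scenarios are sampled and that the first stage has $m$ continuous variables. The discontinuities of the sampled objective divide the feasible set into as many as order $J^m$ cells. The classical estimate for first-order bounds near a smooth minimizer suggests $J^{m/2}$ nodes at accuracy $1/J$, the weight of one scenario. Under the regularity assumptions of Section 2, the correct order is $J^{m/3}$, in probability. This order is already needed at accuracy $J^{-2/3}$. It still suffices at accuracy $1/J$, and it suffices for solving the pure excess probability model exactly.

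The exponent arises as follows. On a cube of side $J^{-1/3}$ around the minimizer, the sampled objective is constant up to terms of order $J^{-2/3}$. A node of diameter $\delta$ has a duality gap of order $\delta$, so this cube must be divided into pieces of diameter $J^{-2/3}$. Below that scale, sampling noise separates the best decision from its competitors and the tree thins out.

We also determine the effect of grouping scenarios. Groups of up to $J^{2/3}$ scenarios, if fixed in advance, do not change the order at all. In contrast, for the pure excess probability and a Lipschitz density, groups sorted by the direction of their discontinuities lead to a tree of polylogarithmic size.

Section 2 introduces the model and the assumptions and discusses earlier work. Section 3 studies the near-minimizers of the sampled objective. The results on the size of the tree are Propositions 4.1, 4.3, and 4.5 in Section 4.

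## 2 Scenario Decomposition with Sampled Excess Probabilities

Consider the value function
$$\Phi(t):=\min\{q^Ty+q'^Ty' : Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\}.\tag{1}$$
As in [13], the matrices $W,W'$ are rational, $W(\mathbb Z_+^{\bar m})+W'(\mathbb R_+^{m'})=\mathbb R^s$, and $\{u: W^Tu\le q,\ W'^Tu\le q'\}\ne\emptyset$. Then $\Phi$ is real-valued and lower semicontinuous. With $f(x,h):=c^Tx+\Phi(h-Tx)$, a threshold $\varphi_o$, and weights $\rho_1,\rho_2\ge0$, put
$$g(x,h):=\rho_1f(x,h)+\rho_2\,\mathbf 1\{f(x,h)>\varphi_o\}.\tag{2}$$
Let $X\subset\mathbb R^m$, $m\ge1$, be a polytope, and let $h$ have a distribution $\mu$ with bounded support. Then $Q(x):=\int g(x,h)\,\mu(dh)$ is the mean-risk objective $\rho_1Q_{\mathbb E}+\rho_2Q_{\mathbb P}$ of [13]. The case $\rho_1=0$ is the *pure excess probability*.

For independent scenarios $h_1,\dots,h_J$ with distribution $\mu$, let
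$$S(x):=\sum_{j=1}^Jg(x,h_j),\qquad S^*:=\min_XS.$$
Tolerances $\varepsilon$ refer to the average $S/J$.

A *grouping* is a partition $I_1,\dots,I_G$ of $\{1,\dots,J\}$, chosen independently of the sample, into sets whose sizes differ by at most one. Let $S_\nu$ be the part of $S$ belonging to $I_\nu$. The Lagrangian bound of a node $B\subset\mathbb R^m$ is
$$z_{LD}(B):=\sup_{\lambda_1+\dots+\lambda_G=0}\ \sum_{\nu=1}^G\ \inf_{x\in B\cap X}\big(S_\nu(x)+\lambda_\nu^Tx\big).\tag{3}$$
For $G=J$ this is the bound of [3, 13], multiplied by $J$. Let $z_{WS}(B)$ be the value for $\lambda=0$, and let $z_o(B):=\sum_j\inf_{B\cap X}g(\cdot,h_j)$. Then
$$z_o(B)\le z_{WS}(B)\le z_{LD}(B)\le\inf_{B\cap X}S.\tag{4}$$

An *$\varepsilon$-certificate* is a cover of $X$ by convex sets $B$ with $z_{LD}(B)\ge S^*-J\varepsilon$. If a method branches into convex sets without omitting feasible points, and uses bounds no stronger than (3), then its leaves at termination form such a certificate.

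We use the maximum norm on $\mathbb R^m$. Cubes are closed and axis-parallel, and $\operatorname{osc}_B$ means supremum minus infimum over $B$. The letter $C$ denotes positive constants that depend on the model and may change from line to line. They may also depend on a failure probability $\alpha$, once this is fixed. "With high probability" means with probability tending to one as $J\to\infty$.

Fix a cube $X_o\supseteq X$ and a cube $\Xi\subset\mathbb R^s$ containing the support of $\mu$ in its interior. The next lemma is a local version of the hyperplane description in [13, Lemma 3.5].

**Lemma 2.1** *There are finitely many affine functions $\gamma_\kappa(x,h)=a_\kappa^Th-b_\kappa^Tx-\beta_\kappa$ with $\|b_\kappa\|_1\le1$, and a finite set $E\subset\mathbb R$ not depending on $\varphi_o$, with the following properties.*

*(i) On each subset of $X_o\times\Xi$ where the signs of all $\gamma_\kappa$ are fixed in $\{-,0,+\}$, the function $g$ is affine, with a gradient of norm at most $C\rho_1$.*

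*(ii) Let $x^*\in\operatorname{int}X$, and let $\rho_2=0$ or $\varphi_o-c^Tx^*\notin E$. Then there is a cube $U\subset X$ centered at $x^*$ such that, for every $x\in U$:*

- *the $\gamma_\kappa(x,\cdot)$ with $a_\kappa=0$ are nonzero, and the others define pairwise distinct hyperplanes;*
- *every $h\in\operatorname{int}\Xi$ is a limit of points $h^{(n)}$ on none of these hyperplanes with $g(x,h^{(n)})\to g(x,h)$.*

**Proof:** The cone $\mathcal K:=W'(\mathbb R^{m'}_+)$ has interior points, since countably many translates of it cover $\mathbb R^s$. By duality, $\Phi=\min_y\Phi_y$, where
$$\Phi_y(t):=q^Ty+\max_d\,d^T(t-Wy)\quad\text{for }t\in Wy+\mathcal K,$$
and $\Phi_y:=+\infty$ elsewhere. Here $d$ runs through the vertices of $\{u:W'^Tu\le q'\}$.

For $t=h-Tx$ in a bounded set, a finite set $Y$ of vectors $y$ suffices, by the argument of Meyer [9]. Indeed, a feasible solution of (1) is a bounded vector plus a nonnegative combination of finitely many fixed integer recession directions. These directions have nonnegative cost, so the integer parts of their coefficients can be removed.

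In $t$-space, list once each facet hyperplane of the cones $Wy+\mathcal K$, $y\in Y$, and each hyperplane on which two affine pieces with different $d$ agree. Call these hyperplanes fixed. If $\rho_2>0$, add for each distinct piece the level equation $q^Ty+d^T(t-Wy)=\eta$, where $\eta=\varphi_o-c^Tx$. Substituting $t=h-Tx$ and scaling gives the $\gamma_\kappa$. Their signs determine the piece that equals $\Phi(t)$ and, if $\rho_2>0$, whether it exceeds $\eta$. This proves (i).

Let $E$ consist of the numbers $q^Ty$, $y\in Y$, and of those $\eta$ for which a level hyperplane coincides with a fixed hyperplane or with another level hyperplane. Each such coincidence occurs for at most one $\eta$, so $E$ is finite. If $\rho_2>0$, choose $U$ such that $\eta\notin E$ on $U$. This gives the first assertion of (ii).

For the second, choose $y$ with $\Phi(t)=\Phi_y(t)$. The function $\Phi_y$ is continuous on its full-dimensional domain. If $\rho_2>0$ and $\Phi_y(t)=\eta$, then $\max_dd^T(t-Wy)\neq0$, and a slight rescaling of $t-Wy$ makes $\Phi_y$ smaller than $\eta$. In all cases we can therefore approach $t$ within $Wy+\mathcal K$, avoiding the hyperplanes, such that $\limsup g(x,h^{(n)})\le g(x,h)$. Lower semicontinuity gives convergence. $\square$

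The following assumptions are in force for the rest of the paper.

**(A1)** The measure $\mu$ has bounded support and a bounded density $p$.

**(A2)** The function $Q$ has a unique minimizer $x^*$ on $X$, and $x^*\in\operatorname{int}X$. Near $x^*$, it is twice continuously differentiable with positive definite Hessian. If $\rho_2>0$, then $\varphi_o-c^Tx^*\notin E$.

**(A3)** There are points $h^1,\dots,h^m$, near which $p$ is bounded away from zero, such that in a neighborhood of $(x^*,h^i)$
$$g=\ell_i+w_i\,\mathbf 1\{\gamma^i>0\},\qquad \gamma^i(x,h)=(a^i)^T(h-h^i)-(b^i)^T(x-x^*).\tag{5}$$
Here $\ell_i,w_i$ are affine, $w_i(x^*,h^i)>0$, $a^i\ne0$, and $b^1,\dots,b^m$ are linearly independent.

Assumption (A3) says that scenario costs jump in $m$ independent directions. The jumps may come from the threshold or from integer recourse.

**Example 2.2** Let $s=m$ and $T=I$.

(a) Let $\Phi(t)=\|t\|_1$, $c=0$, $X=[-1,1]^m$, and $0<\varphi_o<1$. Let $p(h)$ be proportional to $\max\{(\sqrt m+2)^2-\|h\|_2^2,0\}$. On $X$, the function $Q_{\mathbb P}$ is a constant plus a positive multiple of $\|x\|_2^2$, and $Q_{\mathbb E}$ is convex, even, and twice continuously differentiable. If $\rho_2>0$, then (A1)–(A3) hold for all but finitely many $\varphi_o$. For the $h^i$, take the centers of $m$ facets of $\{\|h\|_1\le\varphi_o\}$ with independent normals. For $\rho_2=0$ the sampled problem is a linear program and has no duality gap.

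(b) Let $\Phi(t)=\sum_i\max\{\lceil t_i\rceil,0\}$, $c=(1,\dots,1)^T$, and $X=[0,1]^m$. Let the components of $h$ be independent with density $2(1-t)$ on $[0,1]$. Then $Q_{\mathbb E}(x)=\sum_i(x_i+(1-x_i)^2)$, and (A1)–(A3) hold for the risk-neutral model $\rho_1=1$, $\rho_2=0$.

We now place the question among earlier work. Ahmed, Tawarmalani, and Sahinidis [1] obtain a finite method for pure integer recourse by branching at the discontinuities. Robertson, Cheng, and Scott [11] relate the convergence order of bounds such as (3) to the regularity of the scenario value functions. Node estimates in terms of $\varepsilon$ belong to the study of the cluster problem [5, 15], where first-order bounds lead to $\varepsilon^{-m/2}$. Counting nodes through near-optimal sets is standard in Lipschitz optimization, see [2]. Dey, Molinaro, and Xu [4] bound the tree of dual decomposition for random two-stage packing programs with binary variables. Scenario groups are studied computationally in [6], and groups selected from the data in [12].

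The scale $J^{-1/3}$ comes from the cube root asymptotics of Kim and Pollard [8], which describe the location of sample minimizers. We also need the size of the near-optimal sets at all finer scales. For Brownian motion on an interval, this was estimated by Grill, Valko, and Munos [7] using Brownian meanders. Lemma 3.3 below gives an estimate for finite samples in any dimension. We know of no earlier result that determines the order in $J$ of the tree for a continuous first stage.

## 3 Structure of the Sampled Objective

We say that $h$ *cuts* a convex set $B$ *with type* $\kappa$ if $\gamma_\kappa(\cdot,h)$ has a zero in $B$. If $h$ does not cut $B$, then $g(\cdot,h)$ is affine on $B$. For convex $B\subset U$ of diameter at most $\delta$,
$$\begin{gathered}\operatorname{osc}_Bg(\cdot,h)\le C\delta+C\,\mathbf 1\{h\text{ cuts }B\},\\ \mu(h\text{ cuts }B)\le C\delta,\qquad\mu(h\text{ cuts }B\text{ with two types})\le C\delta^2.\end{gathered}\tag{6}$$
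Indeed, cutting with type $\kappa$ confines $a_\kappa^Th$ to an interval of length at most $\delta$. Two types with parallel $a_\kappa$ cannot both occur for small $\delta$, because their hyperplanes stay a positive distance apart on $U$.

The points $h^i$ in (A3) are distinct, since (5) determines the direction of $b^i$. Normalize $\|b^i\|_1=1$, and put $w_i^*:=w_i(x^*,h^i)$ and $w:=\min_iw_i^*$. Choose small disjoint balls $O_i$ around the $h^i$, and then shrink $U$, so that the following hold:

- $Q$ is twice continuously differentiable on $U$, and $Q(x)-Q(x^*)$ is of exact order $\|x-x^*\|^2$ there.
- Representation (5) is valid on $U\times O_i$, with $|w_i-w_i^*|\le w/(8m)$.
- For all $x\in U$ and all intervals $I\subset[-2\operatorname{diam}U,\,2\operatorname{diam}U]$,
$$\mu\{h\in O_i:\gamma^i(x,h)\in I\}\ge C^{-1}|I|.\tag{7}$$

For a cube $B$ let $r_B:=\max_{x\in B}\|x-x^*\|$.

**Lemma 3.1** *Fix a grouping. With high probability, all cubes $B\subset U$, of any side $\delta$, satisfy*
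$$\sum_j\operatorname{osc}_Bg(\cdot,h_j)\le C(J\delta+\log J),\tag{8}$$
*and those with $\delta\ge G/J$ satisfy*
$$\sum_\nu\operatorname{osc}_BS_\nu\le C\big(J\delta r_B+\sqrt{JG\delta}\,\log J\big).\tag{9}$$

**Proof:** For each $a_\kappa\neq0$, divide the range of $a_\kappa^Th$ into intervals of length $(\log J)/J$. By Chernoff's inequality, with high probability each interval contains at most $C\log J$ of the values $a_\kappa^Th_j$. Together with (6), this gives (8).

Let $x,x'$ be points of a grid of mesh $1/J$ in $U$, with distance $\delta$ and within distance $r$ of $x^*$. The variable $g(x,h)-g(x',h)$ is bounded and has variance at most $C\delta$. Its mean is at most $Cr\delta$ in absolute value, because $\nabla Q(x^*)=0$. Bernstein's inequality and a union bound give, with high probability for all $x,x',\nu$,
$$|S_\nu(x)-S_\nu(x')|\le C\big(|I_\nu|r\delta+\sqrt{|I_\nu|\delta\log J}+\log J\big).$$
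By (8), passing from arbitrary points to grid points costs at most $C\log J$ per group. Summing over $\nu$ and using $G\le\sqrt{JG\delta}$ gives (9). $\square$

The next lemma combines Wald's consistency argument with the peeling argument of [8].

**Lemma 3.2** *There are $\tau,\delta_o>0$ and, for every $\alpha>0$, a constant $R$ such that, for large $J$, the following hold with probability at least $1-\alpha$.*

*(i) For all $x\in U$,*
$$C^{-1}J\|x-x^*\|^2-RJ^{1/3}\le S(x)-S(x^*)\le CJ\|x-x^*\|^2+RJ^{1/3}.$$

*(ii) Every cube $B\not\subset U$ of side at most $\delta_o$ satisfies $z_o(B)\ge S(x^*)+\tau J$.*

**Proof:** Put $Z(x):=S(x)-S(x^*)-J(Q(x)-Q(x^*))$. We use the maximal inequality [14, Theorem 2.14.2]. For a class of functions $\phi$ with envelope $F$ and $L_2(\mu)$-bracketing numbers $N_{[\,]}$, it states that
$$\mathbb E\sup_\phi\Big|\sum_j(\phi(h_j)-\mathbb E\phi)\Big|\le C\sqrt J\,\|F\|_2\int_0^1\sqrt{1+\log N_{[\,]}(\theta\|F\|_2)}\,d\theta.$$
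By (6), the functions $g(x,\cdot)-g(x^*,\cdot)$ with $x\in U$, $\|x-x^*\|\le r$, have an envelope of norm $C\sqrt r$. Subcubes of side $\theta^2r$ provide $C\theta^{-2m}$ brackets of size $C\theta\sqrt r$. Hence $\mathbb E\sup_{\|x-x^*\|\le r}|Z(x)|\le C\sqrt{Jr}$.

Apply Markov's inequality for the radii $r=2^iJ^{-1/3}$, $i\ge0$. For each fixed $\zeta>0$, the probability that $|Z(x)|>\zeta J\|x-x^*\|^2+RJ^{1/3}$ somewhere in $U$ is at most
$$\frac CR+\sum_{i\ge1}\frac{C\,2^{i/2}}{\zeta4^{i-1}+R}.$$
This tends to zero as $R\to\infty$. Choosing $\zeta$ small proves (i).

Let $x\in X$, $x\ne x^*$. By lower semicontinuity and monotone convergence, $x$ has a neighborhood $\mathcal N$ with $\mathbb E\inf_{\mathcal N\cap X}g(\cdot,h)>Q(x^*)$. Finitely many of these neighborhoods cover the points of $X$ at distance at least $\frac14\operatorname{diam}U$ from $x^*$. For small $\delta_o$, each set $B\cap X$ in (ii) lies in one of them. The law of large numbers gives (ii). $\square$

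Fix $\alpha$, and let $\mathcal E$ be the event on which the conclusions of Lemmas 3.1 and 3.2 hold. Put
$$L(k):=\{x\in U:S(x)\le S^*+k\}.$$
On $\mathcal E$, all minimizers of $S$ lie in $U$, and
$$S^*\ge S(x^*)-RJ^{1/3},\qquad \|x-x^*\|\le C\sqrt{(k+J^{1/3})/J}\quad\text{for }x\in L(k).\tag{10}$$
In particular, $L(J^{1/3})$ lies in a deterministic cube $V$ centered at $x^*$, with side $CJ^{-1/3}$.

Estimate (10) does not improve as $k$ falls below $J^{1/3}$. The next lemma supplies the missing information. In the spirit of Molchan [10], it compares near-minimality at a location with the event that the minimum is attained there. The comparison is made by exchanging a few scenarios.

**Lemma 3.3** *There is a constant $C_o$ with the following property. Divide a cube $V'\subset U$ into $M$ congruent cubes of side $\sigma$, called cells. Let $S^{(n)}$ be the objective for a sample of size $n$, and suppose that*
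$$k\ge1,\qquad n\sigma\ge C_ok^2\log(eM).$$
*Call a cell $k$-good if it contains a point $x$ with $S^{(n)}(x)\le\min_{V'}S^{(n)}+k$. Then the expected number of $k$-good cells is at most $C_o$.*

**Proof:** Fix a cell $\Gamma$ with center $\bar x$. Define
$$A_i^\pm:=\{h\in O_i:\sigma<\pm\gamma^i(\bar x,h)<2\sigma\},\qquad P_\Gamma:=\{x:|(b^i)^T(x-\bar x)|<2\sigma\text{ for all }i\}.$$
The $2m$ sets $A_i^\pm$ are disjoint. By (7), their probabilities $\pi_i^\pm$ are at least $C^{-1}\sigma$. Let $n_i^\pm$ be the number of scenarios in $A_i^\pm$, and put $l:=\lfloor2k/w\rfloor+1$.

Call the vector $\mathbf n$ of these counts *typical* if $|n_i^\pm-n\pi_i^\pm|\le n\pi_i^\pm/(4l)$ for all $i$ and both signs. For large $C_o$ we have $l\le n\pi_i^\pm/(4l)$, and Chernoff's inequality shows that $\mathbf n$ is atypical with probability at most $1/M$.

Given a sample with typical counts, perform the following exchange. For each $i$, choose $l$ of the scenarios in $A_i^+$ uniformly at random, and replace them by independent draws from $\mu(\cdot\mid A_i^-)$. Denote the new counts by $\mathbf n'$.

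*Effect on the objective.* Suppose that $h\in A_i^+$ is replaced by $h'\in A_i^-$. By (5), and since $\ell_i(x,h')-\ell_i(x,h)$ does not depend on $x$,
$$g(x,h')-g(x,h)=\text{const}-w_i^*\chi(x)+e(x),\qquad |e(x)|\le\frac w{4m}.$$
Here $\chi(x):=\mathbf 1\{\gamma^i(x,h)>0\}-\mathbf 1\{\gamma^i(x,h')>0\}$ takes values in $\{0,1\}$. It equals $1$ on $\Gamma$ and vanishes where $|(b^i)^T(x-\bar x)|\ge2\sigma$.

Consequently, for $x\in\Gamma$ and $x'\in V'\setminus P_\Gamma$, the $ml$ replacements increase $S^{(n)}(x')-S^{(n)}(x)$ by at least
$$lw-ml\cdot\frac w{2m}=\frac{lw}2>k.$$
If $\Gamma$ was $k$-good, then after the exchange all minimizers over $V'$ lie in $P_\Gamma$.

*Effect on the distribution.* Given the counts, the indices belonging to the sets $A_i^\pm$ are uniformly arranged, and the scenarios are independent with the corresponding conditional distributions. The exchange therefore carries the law of the sample given $\mathbf n$ into its law given $\mathbf n'$. For typical $\mathbf n$, the multinomial probabilities satisfy
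$$\frac{\mathbb P(\mathbf n)}{\mathbb P(\mathbf n')}\le\prod_{i=1}^m\left(\frac{n_i^-+l}{n_i^+-l}\cdot\frac{\pi_i^+}{\pi_i^-}\right)^{l}\le\left(\frac{1+1/(2l)}{1-1/(2l)}\right)^{ml}\le3^m.$$
Since $\mathbf n\mapsto\mathbf n'$ is injective, summing over typical $\mathbf n$ yields
$$\mathbb P(\Gamma\text{ is }k\text{-good})\le\frac1M+3^m\,\mathbb P\big(\operatorname{argmin}_{V'}S^{(n)}\subset P_\Gamma\big).$$
The $b^i$ are linearly independent, so each point lies in at most $C$ of the sets $P_\Gamma$. The set of minimizers is nonempty. Summing over the cells completes the proof. $\square$

**Corollary 3.4** *For $k\ge1$ we have $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{vol}L(k)]\le C\Lambda(k)^m$, where*
$$\Lambda(k):=\begin{cases}\dfrac{k^2}J\log\dfrac{eJ^{1/3}}k,&k\le J^{1/3},\\[2mm]\sqrt{k/J},&k\ge J^{1/3}.\end{cases}$$

**Proof:** The second case follows from (10). In the first case, $L(k)\subset V$ and $S^*=\min_VS$ on $\mathcal E$. Divide $V$ into cells of side between $C_1\Lambda(k)$ and $2C_1\Lambda(k)$. If $V$ is too small for this, the assertion is trivial. For $C_1\ge1$, the number of cells satisfies $\log(eM)\le C\log(eJ^{1/3}/k)$. Hence Lemma 3.3 applies once $C_1$ is a large constant. $\square$

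For termination we must exclude nearly coincident discontinuities close to the optimum. Let $\delta_J$ be a side length obtained by repeatedly halving $X_o$, with
$$\tfrac12\le\delta_J\,J(\log J)^{3m+1}\le1.$$

**Lemma 3.5** *Fix a constant $K\ge1$. On $\mathcal E$, outside an event of probability $o(1)$, every cube $B'$ of side at most $K\delta_J$ that meets $L(K\log J)$ has the following properties. No scenario cuts $B'$ with two types. The vectors $b_\kappa$, one for each scenario cutting $B'$, are linearly independent.*

**Proof:** Divide $V$ into cells of side $\sigma$ of order $(\log J)^3/J$, such that Lemma 3.3 applies with $k=2K\log J$ and all $n\ge J/2$. A violating cube $B'$ meets a $(K\log J)$-good cell $\Gamma$. It lies in the concentric cube $\Gamma^+\subset U$ of side $3\sigma$. The violation has a witness of one of two kinds.

The first kind is a scenario that cuts $\Gamma^+$ with two types. For a given index this has probability at most $C\sigma^2$.

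The second kind consists of $l\le m+1$ distinct scenarios $h_{j_i}$ that cut $B'$ with types $\kappa_i$ whose vectors $b_{\kappa_i}$ are linearly dependent. For each such tuple of types, fix a nontrivial relation $\sum_i\theta_ib_{\kappa_i}=0$. All $l$ scenarios cut $\Gamma^+$, and
$$\Big|\sum_i\theta_i(a_{\kappa_i}^Th_{j_i}-\beta_{\kappa_i})\Big|\le C\delta_J.$$
Conditioning on all scenarios but one with $\theta_i\neq0$ shows that, for given indices, this has probability at most $C\sigma^{l-1}\delta_J$.

Deleting a witness changes $S$ by a bounded amount. So $\Gamma$ is $(2K\log J)$-good for the remaining sample, which is independent of the witness. Sum over the cells using Lemma 3.3, and then over indices and types. The probability of a violation is at most
$$C\Big(J\sigma^2+\sum_{l=1}^{m+1}(J\sigma)^{l-1}J\delta_J\Big)\le\frac C{\log J}.\qquad\square$$

## 4 Algorithm and Size of the Tree

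We begin with a lower bound that does not depend on the branching rule, the node selection, or the heuristics.

**Proposition 4.1** *Assume (A1)–(A3), and let $\alpha>0$. There is a constant $C$ such that, for large $J$ and any given grouping with $G\ge(\log J)^2$, the following holds with probability at least $1-\alpha$. Every $\varepsilon$-certificate with $\varepsilon\le J^{-2/3}$ consists of at least*
$$C^{-1}\min\{G,J^{1/3}\}^m$$
*sets.*

**Proof:** Apply Lemma 3.2 with $\alpha/2$. Let $V_o$ be the cube of side $J^{-1/3}$ centered at $x^*$. On $\mathcal E$ we have $S\le S^*+CJ^{1/3}$ on $V_o$.

Suppose that a set $B$ of the certificate contains three points $x,x\pm v\in V_o$. Put
$$D_\nu:=S_\nu(x+v)-2S_\nu(x)+S_\nu(x-v).$$
The $\nu$-th infimum in (3) is at most $\lambda_\nu^Tx+\min\{S_\nu(x),\frac12S_\nu(x+v)+\frac12S_\nu(x-v)\}$. The multipliers cancel in the sum, so
$$z_{LD}(B)\le\tfrac14\big(S(x+v)+2S(x)+S(x-v)\big)-\tfrac14\sum_\nu|D_\nu|.$$
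Since $z_{LD}(B)\ge S^*-J^{1/3}$, it follows that
$$\sum_\nu|D_\nu|\le CJ^{1/3}.\tag{11}$$

Let $A\ge1$ be a constant and $\delta:=AJ^{-1/3}/\min\{G,J^{1/3}\}$. We claim that, with high probability, all triples $x,x\pm v\in V_o$ with $\|v\|=\delta$ satisfy
$$\sum_\nu|D_\nu|\ge C^{-1}\min\{J\delta,\sqrt{JG\delta}\}-C\log J,\tag{12}$$
where $C$ does not depend on $A$.

The minimum in (12) is at least $\sqrt A\,J^{1/3}$. For large $A$, (12) therefore contradicts (11). By convexity, each set $B\cap V_o$ then has diameter less than $2\delta$. Covering $V_o$ requires at least $(J^{-1/3}/(2\delta))^m$ such sets, which is the assertion.

To prove (12), first fix $x,x\pm v\in U$ with $\delta/2\le\|v\|\le2\delta$. Put
$$\xi:=g(x+v,h)-2g(x,h)+g(x-v,h).$$
This variable is bounded, and it vanishes unless $h$ cuts the segment between $x-v$ and $x+v$. Thus $\mu(\xi\ne0)\le C\delta$.

Choose $i$ with $|(b^i)^Tv|\ge C^{-1}\delta$. If $h\in O_i$ and $\gamma^i(x,h)$ lies strictly between $0$ and $(b^i)^Tv$, then (5) gives $\xi=\pm w_i(x+v,h)$. By (7), $\mu(|\xi|\ge w/2)\ge C^{-1}\delta$. Since $\delta\to0$, the variance of $\xi$ is of exact order $\delta$.

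For a group of size $n$ we obtain
$$\mathbb P\big(|D_\nu|\ge C^{-1}\max\{1,\sqrt{n\delta}\}\big)\ge C^{-1}\min\{1,n\delta\}.\tag{13}$$
For $n\delta\le1$, consider the event that exactly one summand is nonzero and that it has absolute value at least $w/2$. For $n\delta\ge1$, take an independent copy $D_\nu'$. The variable $D_\nu-D_\nu'$ has second moment of exact order $n\delta$ and fourth moment at most $C(n\delta)^2$. The Paley–Zygmund inequality then gives (13).

The groups are independent and have sizes of order $J/G$. By Chernoff's inequality, at least $C^{-1}\min\{G,J\delta\}$ of the events in (13) occur, except with probability $\exp(-C^{-1}\min\{G,J\delta\})$. This gives the first term in (12). Since $\min\{G,J\delta\}\ge(\log J)^2$, we may take a union bound over the $O(J^{2m})$ pairs $x,v$ in $J^{-1}\mathbb Z^m$. By (8), rounding an arbitrary pair to this grid changes $\sum_\nu|D_\nu|$ by at most $C\log J$. $\square$

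For the upper bound we use Algorithm 4.4 of [13] with breadth-first bisection. Unlike in [13], no strip is removed between the subdomains. The node bound $\underline z$ may be any function with
$$z_o(B)\le\underline z(B)\le\min_{B\cap X}S.$$

**Algorithm 4.2**

**Step 1 (Initialization):** Let the list $\mathbf P$ consist of $X_o$, and put $\bar z:=+\infty$.

**Step 2 (Bounding):** For each $B\in\mathbf P$, compute $\underline z(B)$ and evaluate $S$ at an arbitrary point of $B\cap X$. Let $\bar z$ be the least value of $S$ found so far.

**Step 3 (Pruning and termination):** Delete all $B$ with $\underline z(B)\ge\bar z$. If all remaining cubes satisfy $\underline z(B)\ge\bar z-J\varepsilon$, stop. The point that yielded $\bar z$ is $\varepsilon$-optimal.

**Step 4 (Branching):** Divide each remaining cube into $2^m$ congruent cubes, keep those that meet $X$, and go to Step 2.

We call the cubes obtained from $X_o$ by repeated division *dyadic*. The number of nodes $N$ is the total number of cubes processed in Step 2.

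**Proposition 4.3** *Assume (A1)–(A3), and let $\alpha>0$. Suppose that $\varepsilon\ge1/J$, or that $\rho_1=0$ and $\varepsilon\ge0$. There is a constant $C$ such that, for large $J$, with probability at least $1-\alpha$:*

*(i) Algorithm 4.2 terminates with $N\le CJ^{m/3}$;*

*(ii) if $\underline z\ge z_{WS}$ for a given grouping into $G$ groups, then also $N\le G^m(\log J)^C$.*

**Proof:** We work on $\mathcal E$, with Lemma 3.2 applied for $\alpha/3$. Let $N_\delta$ count the cubes of side $\delta$ that survive Step 3. Then $N\le1+2^m\sum_\delta N_\delta$.

After Step 2 at level $\delta$, every dyadic cube $B''$ of side $\delta$ that meets $X$ satisfies
$$\bar z\le\sup_{B''\cap X}S.\tag{14}$$
Indeed, either $B''$ has been evaluated, or one of its ancestors has been deleted.

*Surviving cubes.* Let $k(\delta)$ be the right-hand side of (8). Choose a small constant $\delta_1\le\delta_o$ such that $k(\delta_1)<\tau J$ for large $J$. The levels $\delta>\delta_1$ contribute $O(1)$ nodes.

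For $\delta\le\delta_1$, let $B_*\subset U$ be a dyadic cube of side $\delta$ containing a minimizer of $S$. By (14) and (8), a surviving cube $B$ satisfies
$$z_o(B)<\bar z\le\sup_{B_*}S\le S^*+k(\delta).$$
Lemma 3.2(ii) gives $B\subset U$, and (8) then gives $B\subset L(2k(\delta))$. Hence $N_\delta\le\delta^{-m}\operatorname{vol}L(2k(\delta))$. By Corollary 3.4, the expectation of this bound on $\mathcal E$ is at most
$$\begin{cases}C\delta^{-m/2},&J^{-2/3}\le\delta\le\delta_1,\\ C\big(J\delta\log(eJ^{-2/3}/\delta)\big)^m,&(\log J)/J\le\delta\le J^{-2/3},\\ (\log J)^C,&\delta_J\le\delta\le(\log J)/J.\end{cases}\tag{15}$$
The sum of (15) over the dyadic levels is at most $CJ^{m/3}$. By Markov's inequality, (i) follows once we show that the algorithm stops no later than at level $\delta_J$.

*Termination.* Let $B$ survive at level $\delta=\delta_J$, and let $B'$ be the concentric cube of side $K\delta$. For a large constant $K$ we have $B\subset L(K\log J)$, so Lemma 3.5 applies to $B'$.

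Suppose that $h_j$ cuts $B'$, with its single type $\kappa_j$. Let $x_j$ minimize $g(\cdot,h_j)$ on $B$. By Lemma 2.1(ii), there is a sign $\varsigma_j$ with $\varsigma_j\gamma_{\kappa_j}(x_j,h_j)\ge0$ such that $g(x_j,h_j)$ equals the value of the affine piece belonging to the side $\varsigma_j\gamma_{\kappa_j}>0$.

The $b_{\kappa_j}$ are linearly independent and come from a finite set. Hence there is a vector $v$ with $\|v\|\le C\delta$ and $-\varsigma_jb_{\kappa_j}^Tv=2\delta$ for all these $j$. This constant $C$ does not depend on $K$.

Let $B''$ be a dyadic cube of side $\delta$ containing the center of $B$ shifted by $v$. For large $K$ it lies in $B'$. On $B''$ we have $\varsigma_j\gamma_{\kappa_j}(\cdot,h_j)\ge\delta/2>0$. By Lemma 2.1(i),
$$g(x,h_j)\le\min_Bg(\cdot,h_j)+C\rho_1\delta\qquad\text{for all }x\in B''.$$
The same inequality holds for the scenarios that do not cut $B'$. Summing and using (14) gives $\bar z\le z_o(B)+C\rho_1J\delta_J$. For large $J$ we have $C\rho_1\delta_J\le\varepsilon$, so the algorithm stops.

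*Groups.* Put $k':=\sqrt{JG\delta}\,\log J$. By (9), all dyadic cubes $B\subset U$ with $G/J\le\delta\le\delta_1$ satisfy
$$\sup_BS-\underline z(B)\le C(J\delta r_B+k').\tag{16}$$
Apply (16) to a surviving cube $B$ and to $B_*$. We have $\underline z(B_*)\le S^*$, $r_{B_*}\le\delta+CJ^{-1/3}$, and $\delta\le2r_B$. With (14), this gives
$$\sup_BS\le S^*+C\big(J\delta(r_B+J^{-1/3})+k'\big).\tag{17}$$
Lemma 3.2(i) now implies $r_B\le C(\delta+J^{-1/3}+\sqrt{k'/J})$. There are three ranges of $\delta$.

- If $\delta\ge J^{-1/3}$ and $\delta\ge G/J$, then $k'/J\le\delta^2\sqrt G\log J$. Thus $N_\delta\le C(G\log J)^m$.
- If $G/J\le\delta\le J^{-1/3}$, then $J\delta^2\le J^{2/3}\delta\le k'$, and (17) gives $B\subset L(Ck')$. Since $\Lambda(k)\le Ck^2(\log J)/J$ for all $k\ge1$, Corollary 3.4 bounds the expectation of $N_\delta$ on $\mathcal E$ by $C(G\log^3J)^m$.
- If $\delta<G/J$, then (15) gives the bound $G^m(\log J)^C$.

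There are $O(\log J)$ levels. Markov's inequality proves (ii). $\square$

**Remark 4.4** Let $\varepsilon\le J^{-2/3}$ be as in Proposition 4.3, and let $z_{WS}\le\underline z\le z_{LD}$. Together, the two propositions show that $N$ has order $\min\{G,J^{1/3}\}^m$ in probability, up to logarithmic factors. For $G\ge J^{1/3}$ the order is exactly $J^{m/3}$. This includes the method of [3, 13], where $G=J$. In Example 2.2(a), every positive weight on the excess probability thus raises the size of the smallest certificate from one to order $J^{m/3}$.

**Groups Formed from the Sample** Proposition 4.1 uses the independence of the groups from the sample. We show that it fails without this restriction.

Let $\rho_1=0$ and $\rho_2=1$. For a cube $B\subset X_o$, let $\mathcal I_\kappa$ be the set of scenarios that cut $B$ with type $\kappa$ only. Let $\mathcal I'$ contain all other scenarios. By Lemma 2.1(i),
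$$\sum_{j\in\mathcal I_\kappa}g(x,h_j)=\psi_\kappa(b_\kappa^Tx)\qquad(x\in B),$$
where $\psi_\kappa$ is a step function on the interval $b_\kappa^TB$. Let $\theta_\kappa$ be the slope of its chord over this interval, with $\theta_\kappa:=0$ if $b_\kappa=0$. Define
$$z_{\rm sort}(B):=\sum_\kappa\min_{t\in b_\kappa^TB}\big(\psi_\kappa(t)-\theta_\kappa t\big)+\min_{x\in B}\sum_\kappa\theta_\kappa b_\kappa^Tx+\sum_{j\in\mathcal I'}\min_Bg(\cdot,h_j).\tag{18}$$
This is a lower bound for $S$ on $B$. It is of Lagrangian type, with multiplier $-\theta_\kappa b_\kappa$ for the group $\mathcal I_\kappa$. Each group subproblem is solved by sorting.

**Proposition 4.5** *Assume (A1)–(A3) with $\rho_1=0$, $\rho_2=1$, and let $p$ be Lipschitz continuous on $\mathbb R^s$. For every $\alpha>0$ there is a constant $C$ such that, for large $J$, the following holds with probability at least $1-\alpha$. Algorithm 4.2 with $\varepsilon=0$ and $\underline z=\max\{z_o,z_{\rm sort}\}$ finds an exact minimizer of $S$ with at most $(\log J)^C$ nodes. For fixed model data, it needs at most $J(\log J)^C$ arithmetic operations and comparisons of real numbers.*

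**Proof:** We show that, with high probability, all dyadic cubes $B\subset U$ with $1/J\le\delta\le\delta_1$ satisfy
$$\min_BS-z_{\rm sort}(B)\le C\big(J\delta^2+\sqrt{J\delta}\,\log J\big).\tag{19}$$
Together with (9) for a single group, this gives (16) with $G=1$. The proof of Proposition 4.3(ii) uses the grouping only through (16), so the node bound follows.

Evaluate $S$ at a minimizer of the linear term in (18). This shows that the left-hand side of (19) is at most $\sum_\kappa\operatorname{osc}(\psi_\kappa(t)-\theta_\kappa t)$ plus the number of scenarios that cut $B$ with two types. By (6), Chernoff's inequality, and a union bound over the $O(J^m)$ cubes, that number is at most $C(J\delta^2+\log J)$.

For fixed $B$ and $t$, the value $\psi_\kappa(t)$ is a sum of $J$ independent indicators, each with mean at most $C\delta$. Apply Bernstein's inequality for all cubes and all $t$ on a grid of mesh $1/J$. Between grid points, $\psi_\kappa$ has at most $C\log J$ unit jumps, by the proof of (8), and its mean changes by at most $C$. Hence, uniformly with high probability,
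$$|\psi_\kappa-\mathbb E\psi_\kappa|\le C\sqrt{J\delta}\,\log J.$$

It remains to examine $\mathbb E\psi_\kappa$. For a pattern $\varsigma$ of strict signs, let $P_\varsigma$ be the set of $h$ for which the other functions $\gamma_{\kappa'}(\cdot,h)$ have these signs throughout $B$. This set is an intersection of halfspaces with normals $\pm a_{\kappa'}$. On $P_\varsigma$, the value of $g$ depends only on the sign of $a_\kappa^Th-\beta_\kappa-t$. Therefore the derivative of $J^{-1}\mathbb E\psi_\kappa$ is a linear combination, with bounded coefficients, of the integrals of $p$ over the sections
$$P_\varsigma\cap\{h:a_\kappa^Th-\beta_\kappa=t\}.$$

As $t$ ranges over $b_\kappa^TB$, each integral changes by at most $C\delta$. To see this, identify the hyperplanes by translation in the normal direction. The integrand changes by at most $C\delta$. A constraint not parallel to the hyperplanes moves by at most $C\delta$ within them, and $p$ has bounded support. For small $\delta_1$, a parallel constraint is satisfied on all these sections or on none, by Lemma 2.1(ii).

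Thus $\mathbb E\psi_\kappa$ is within $CJ\delta^2$ of an affine function. If a function differs from an affine function by $e$, then its difference from its chord has oscillation at most $2\operatorname{osc}e$. This proves (19).

For fixed data, classifying one scenario, evaluating $g$, and minimizing $g(\cdot,h_j)$ over $B$ or $B\cap X$ each take a bounded number of operations, by the finite description in Lemma 2.1. Including the sorting, a node costs $O(J\log J)$ operations. $\square$

**Remark 4.6** All constants depend on the model, and in particular on $m$. The bounds hold in probability, and we make no claim about the expected size of the tree. We have not treated integer first-stage variables, which occur in the experiments of [13], or minimizers on the boundary of $X$. Proposition 4.1 concerns branching in the first-stage space and does not cover branching on the Boolean scenario variables of the extensive formulation in [13].
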